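# NEAR OPTIMALITY OF POLYNOMIAL ITERATION AMONG RANDOMIZED ALGORITHMS FOR HERMITIAN SYSTEMS WITH ANY PRESCRIBED SPECTRUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescribe the eigenvalues of a nonsingular complex Hermitian matrix of order $N$, definite or not. Let $n$ be the least degree at which the minimax residual polynomial on these eigenvalues has norm at most $\varepsilon$. We prove that if $\varepsilon\le 1/(8N)$, every randomized algorithm which solves all such systems to relative residual $\varepsilon$ needs at least $n/2-1$ matrix by vector products. For larger $\varepsilon$ the bound loses a factor $O(\log 2n)$. The same holds for real symmetric matrices whose eigenvalues are all at least double. The proof rests on an exact identity: if the spectrum is obtained by omitting one of $N+1$ given points and the eigenvectors are Haar distributed, the mean output of any algorithm using $t$ products is a polynomial of degree at most $2t$ in the omitted point. As one consequence, real symmetric systems with condition number at most $\kappa$ have randomized complexity of order $\min\{N,\kappa\log(1/\varepsilon)\}$ for all $N$, $\kappa\ge2$ and $\varepsilon\le1/2$, with $\sqrt\kappa$ replacing $\kappa$ in the definite case.

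## 1. Introduction

We consider the cost of solving a Hermitian, possibly indefinite, system $Ax=f$ when $A$ is available only through products $Av$. The classical methods produce a residual $p(A)f$, where $p$ is a polynomial with $p(0)=1$, and their common benchmark is the polynomial of least uniform norm on a set containing the spectrum. For two intervals, de Boor and Rice [8] computed this minimax polynomial. Saad [17] came within a factor $2(n+1)^{1/2}$ of its norm with a short recurrence, the Generalized Chebyshev Iteration (GCI). The MINRES method [16] does at least as well as the minimax bound for the spectrum itself.

This leaves open whether the benchmark is the right one, since an algorithm need not be a polynomial iteration. For deterministic algorithms, Chou [6] and Nemirovsky [14] showed that on orthogonally invariant classes Krylov information can be improved by a factor of about two at most. Their adversary chooses the eigenvectors in response to the queries. It therefore gives no bound for algorithms which draw random vectors, such as block methods with random starting blocks, sketching, or randomized deflation.

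Lower bounds for randomized algorithms are more recent. Braverman et al. [2] obtained $\sqrt\kappa$, up to logarithms, for definite systems of condition number $\kappa$. Building on Chewi et al. [5], Dereziński, Epperly and Meyer [9] proved bounds of order $\kappa\log(1/\varepsilon)$ and $\sqrt\kappa\log(1/\varepsilon)$. Their indefinite examples have order above $\kappa^6$, and they ask what happens for smaller matrices. Shamir [18] gave a short proof in unrestricted dimension. Chen et al. [3, proof of Theorem 1.7] compare general algorithms with polynomial ones, using eigenvalues whose multiplicities are at least proportional to the number of products. When $\kappa$ is proportional to the order $N$, Wu and Fang [19] obtain a bound of order $N/(\log^2N\log\log N)$ for constant residual, and a bound of order $N$ for constant forward error is proved in [10].

These results rely either on a particular random spectrum or on a dimension much larger than the number of products. Yet the speed of polynomial iteration depends on the individual eigenvalues, for instance on a few negative or isolated ones. Repeating each of them many times changes the problem, and removes the very situation in which random deflation looks most promising. To our knowledge, no bound matching the minimax polynomial was known for an arbitrary given spectrum.

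We prove such a bound in Theorem 4.2. It covers every complex Hermitian spectrum, and every real symmetric spectrum without simple eigenvalues. For $\varepsilon\le1/(8N)$ it has the same factor two as the deterministic theorem.

The main tool is Theorem 3.4, which attaches a polynomial to an arbitrary algorithm. Bounding query complexity by the degree of an averaged acceptance probability is the idea of the polynomial method for Boolean functions [13], [1]. Our variable is different: it is an eigenvalue that has been left out of the spectrum. The computation uses the classical character expansion of unitary integrals [11]. Related formulas, which describe the corners of a randomly rotated matrix by splines, appear in [15].

Section 2 fixes the model, and Section 3 proves the identity. Section 4 applies it to linear systems, including the GCI and the classes defined by a condition number. Section 5 treats interior eigenvalues, and Section 6 treats matrix functions and non-Hermitian systems. The last section lists what is not proved.

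## 2. Polynomial iteration and general algorithms

Let $P_n^0$ be the set of real polynomials of degree at most $n$ with $p(0)=1$. For a compact set $K\subset\mathbb R\setminus\{0\}$ and $0<\varepsilon<1$, put

$$\rho_n(K)=\min_{p\in P_n^0}\ \max_{x\in K}|p(x)|,\qquad n(K,\varepsilon)=\min\{n:\rho_n(K)\le\varepsilon\},\qquad L=\log(1/\varepsilon).$$

We use two standard facts. First, if $\rho_n(K)>0$, then $K$ has a subset $\Lambda$ of exactly $n+1$ points with $\rho_n(\Lambda)=\rho_n(K)$ [4]. We call $\Lambda$ a *reference* of degree $n$. Second, let $E\subset\mathbb R\setminus\{0\}$ be a finite union of nondegenerate compact intervals, and let $g$ be the value at $0$ of the Green function of its complement with pole at infinity. Then, for some constant $c_E$,

$$e^{-ng}\le\rho_n(E)\le c_E\,e^{-ng}; \tag{2.1}$$

see [7, (1.6) and (1.8)].

An *algorithm with $t$ products* receives $f$ and a random seed $\omega$ independent of $A$. For $i=1,\dots,t$ it forms

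$$v_i=V_i(\omega,f,y_1,\dots,y_{i-1}),\qquad y_i=Av_i, \tag{2.2}$$

and it returns a function of $\omega,f,y_1,\dots,y_t$. These maps are Borel and defined for all arguments, but are otherwise arbitrary. Arithmetic is exact. Vectors are real for a real class of matrices and complex for a complex class.

The *complexity* $C(\mathcal A,\varepsilon)$ of a class $\mathcal A$ is the least $t$ for which some algorithm returns, for every $A\in\mathcal A$ and every $f$, a vector $x$ such that

$$\|f-Ax\|\le\varepsilon\|f\|\quad\text{with probability at least }1/2.$$

The algorithm may depend on $\mathcal A$ and $\varepsilon$.

For a list $\Sigma$ of $N$ nonzero real numbers, $H(\Sigma)$ and $S(\Sigma)$ denote the complex Hermitian and the real symmetric matrices with exactly these eigenvalues. If all spectra in $\mathcal A$ lie in $K$, write the minimax polynomial as $1-xs(x)$ and return $s(A)f$. This gives

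$$C(\mathcal A,\varepsilon)+1\le n(K,\varepsilon). \tag{2.3}$$

**Lemma 2.1:**

1. If $\Lambda$ is a sublist of $\Sigma$, then $C(H(\Lambda),\varepsilon)\le C(H(\Sigma),\varepsilon)$.
2. If $\Sigma$ contains two disjoint copies of $\Lambda$, then $C(H(\Lambda),\varepsilon)\le C(S(\Sigma),\varepsilon)$.
3. For each integer $s\ge1$, we have $C(\mathcal A,\varepsilon^s)\le2s\,(C(\mathcal A,\varepsilon)+1)$.

Proof: 1) Let $D$ be a diagonal matrix holding the remaining eigenvalues. Run the algorithm on $A\oplus D$ with right-hand side $(f,0)$, and keep the first block of the answer. Each product costs one product with $A$, and dropping a block cannot increase the residual.

2) Identify $\mathbb C^m$ isometrically with $\mathbb R^{2m}$. A Hermitian matrix then becomes a real symmetric matrix with every eigenvalue doubled. Continue as in 1).

3) Apply the algorithm $2s$ times, always to the current residual. After each attempt compute the new residual with one product, and keep the correction only if the norm has been reduced by the factor $\varepsilon$. Each attempt succeeds with conditional probability at least $1/2$. Hence at least $s$ attempts succeed with probability at least $1/2$.

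Q.E.D.

## 3. The polynomial attached to an algorithm

### 3.1. Notation

Let $\lambda_0,\dots,\lambda_N$ be distinct real numbers. Let $D_j$ be the diagonal matrix of order $N$ containing all of them except $\lambda_j$, and put

$$A_j=UD_jU^*,\qquad j=0,\dots,N, \tag{3.1}$$

where $U$ is Haar distributed on the unitary group.

We recall some facts about Schur functions [12, Chapter I]. Let $\alpha$ be a partition with $\ell(\alpha)\le N$ nonzero parts. It indexes an irreducible polynomial representation $\pi_\alpha$ of the complex matrices of order $N$, which we normalize so that $\pi_\alpha(M^*)=\pi_\alpha(M)^*$. The character $s_\alpha(M)=\operatorname{tr}\pi_\alpha(M)$ is the Schur polynomial of the eigenvalues of $M$. In particular,

$$s_\alpha(M)=0\quad\text{if }\operatorname{rank}M<\ell(\alpha). \tag{3.2}$$

There are constants $d_\alpha$ such that

$$(\operatorname{tr}M)^m=\sum_{|\alpha|=m}d_\alpha s_\alpha(M). \tag{3.3}$$

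Define $h_k(M)$ by $\sum_k h_k(M)z^k=\det(I-zM)^{-1}$, with $h_k=0$ for $k<0$. The Jacobi–Trudi formula states that

$$s_\alpha(M)=\det\big[h_{\alpha_i-i+k}(M)\big]_{i,k=1}^{\ell(\alpha)}. \tag{3.4}$$

Finally, by Schur's lemma the mean of $\pi_\alpha(UDU^*)$ is a multiple of the identity. Therefore

$$\mathbb E\,s_\alpha(XUDU^*)=s_\alpha(X)\,s_\alpha(D)/s_\alpha(I). \tag{3.5}$$

### 3.2. Products with fixed vectors

**Lemma 3.1:** For each $\alpha$ there is a real polynomial $q_\alpha$ of degree at most $\ell(\alpha)$ such that $s_\alpha(D_j)=q_\alpha(\lambda_j)$ for all $j$.

Proof: Let $D=\operatorname{diag}(\lambda_0,\dots,\lambda_N)$. From $\det(I-zD_j)^{-1}=(1-z\lambda_j)\det(I-zD)^{-1}$ we get

$$h_k(D_j)=h_k(D)-\lambda_jh_{k-1}(D).$$

Thus every entry of the determinant (3.4) is an affine function of $\lambda_j$, with coefficients independent of $j$. The determinant has order $\ell(\alpha)$.

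Q.E.D.

**Proposition 3.2:** Let $c_0,\dots,c_N$ be real numbers such that

$$\sum_jc_j\lambda_j^k=0,\qquad k=0,\dots,2t. \tag{3.6}$$

Let $\mu_j$ be the law of $A_j$, and put $\mu=\sum_jc_j\mu_j$. Then for any fixed vectors $v_1,\dots,v_t$, the image of $\mu$ under $A\mapsto(Av_1,\dots,Av_t)$ is the zero measure.

Proof: A real linear functional of $(Av_1,\dots,Av_t)$ has the form

$$\operatorname{Re}\sum_iw_i^*Av_i=\operatorname{tr}(XA),\qquad X=\tfrac12\sum_i(v_iw_i^*+w_iv_i^*).$$

The rank of $X$ is at most $2t$. By (3.2), (3.3), (3.5) and Lemma 3.1,

$$\int(\operatorname{tr}XA)^m\,d\mu(A)=\sum_{|\alpha|=m,\ \ell(\alpha)\le2t}\frac{d_\alpha s_\alpha(X)}{s_\alpha(I)}\sum_jc_jq_\alpha(\lambda_j)=0$$

for every $m\ge0$. Since $\mu$ has compact support, the exponential series can be integrated term by term. The Fourier transform of the image measure therefore vanishes identically.

Q.E.D.

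### 3.3. Adaptive products

**Lemma 3.3:** Let $\mu$ be a finite signed Borel measure on the matrices of order $N$. Suppose that its image under $A\mapsto(Av_1,\dots,Av_t)$ is zero for all fixed $v_1,\dots,v_t$. Let $y_i=AV_i(y_1,\dots,y_{i-1})$, where the $V_i$ are Borel maps. Then for every bounded real Borel function $\phi$,

$$\int\phi(y_1,\dots,y_t)\,d\mu(A)=0. \tag{3.7}$$

Proof: Suppose first that each $V_i$ has finite range. Splitting according to the sequence of queries, we write the integral as the finite sum

$$\sum_{v_1,\dots,v_t}\int\phi(Av_1,\dots,Av_t)\prod_{i=1}^t\mathbf 1\{V_i(Av_1,\dots,Av_{i-1})=v_i\}\,d\mu(A).$$

Each term involves fixed vectors only, so each term is zero.

Suppose next that $\phi$ and the $V_i$ are continuous. Let $R_k$ round vectors of norm at most $k$ to a grid of mesh $1/k$, and send all other vectors to $0$. Then $R_k$ has finite range, and $R_k(u_k)\to u$ whenever $u_k\to u$. Replace each $V_i$ by $R_k\circ V_i$. By induction on $i$, the resulting vectors $y_i^{(k)}$ converge to $y_i$ for every $A$. The first case and dominated convergence give (3.7).

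In general, fix $\delta>0$. Apply Lusin's theorem to $V_i$ and to the image of $|\mu|$ under $A\mapsto(y_1,\dots,y_{i-1})$. It gives a continuous map which equals $V_i$ outside a set of measure $\delta$. Approximate $\phi$ in the same way, without increasing $\sup|\phi|$. Outside a set of matrices of $|\mu|$-measure at most $(t+1)\delta$, the original and the continuous algorithm make the same queries and return the same value. The integral in (3.7) is therefore at most $2(t+1)\delta\sup|\phi|$ in modulus. Let $\delta\to0$.

Q.E.D.

**Theorem 3.4:** Consider any randomized algorithm with $t$ products and no input other than $A$. Suppose that its output $Y$ is real and is integrable for each of the random matrices (3.1). Then there is a real polynomial $q$ of degree at most $2t$ such that

$$\mathbb E\,Y(A_j)=q(\lambda_j),\qquad j=0,\dots,N. \tag{3.8}$$

Proof: Let $c$ satisfy (3.6). If $Y$ is bounded, Proposition 3.2 and Lemma 3.3 give $\int Y\,d\mu=0$ for each value of the seed. Integrating over the seed gives $\sum_jc_j\,\mathbb EY(A_j)=0$. Truncation extends this to integrable $Y$.

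The vector $(\mathbb EY(A_j))_j$ is thus orthogonal to every solution of (3.6). Hence it lies in the span of the vectors $(\lambda_j^k)_j$, $0\le k\le2t$.

Q.E.D.

The degree cannot be lowered when $N\ge2t$. For a unit vector $v$, the output $N\|A^tv\|^2$ has mean $\sum_i\lambda_i^{2t}-\lambda_j^{2t}$.

The case $N=3$, $t=1$ has a simple picture. The pair $(v^*A_jv,\|A_jv\|^2)$ is uniformly distributed on the triangle with vertices $(\lambda_i,\lambda_i^2)$, $i\ne j$. The linear relation among these four laws says that the two triangulations of a convex quadrilateral cover the same region.

## 4. Application to linear systems

### 4.1. An arbitrary spectrum

We take $\lambda_0=0$. Omitting this point gives the prescribed spectrum, on which a solver must succeed. Omitting any other point gives a singular matrix, on which a small residual is unlikely. The probability of a small residual is then a polynomial which is large at the origin and small on the spectrum.

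**Lemma 4.1:** Let $\Lambda=\{\lambda_1,\dots,\lambda_N\}$ consist of distinct nonzero real numbers, and let $t\ge C(H(\Lambda),\varepsilon)$ be an integer. Then for every $p\in P_m^0$,

$$\rho_{2(t+m+1)}(\Lambda)\le8\varepsilon^2\sum_{j=1}^Np(\lambda_j)^2. \tag{4.1}$$

Proof: Call the sum $W$. If $W=0$ both sides vanish, so assume $W>0$. Consider the following test, which uses $m+t+1$ products.

1. Draw a standard complex Gaussian vector $w$, with $\mathbb Eww^*=I$, and compute $f=p(A)w$.
2. Run the solver on $f$ to obtain $x$, and compute $r=f-Ax$.
3. Return $1$ if $\|r\|^2\le2\varepsilon^2W$, and $0$ otherwise.

Let $q$ be the polynomial given by Theorem 3.4 for this test, with $\lambda_0=0$.

The matrix $A_0$ lies in $H(\Lambda)$, and for it $\mathbb E\|f\|^2=W$. By Markov's inequality, $\|f\|^2\le2W$ with probability at least $1/2$. Given $A_0$ and $f$, the solver succeeds with probability at least $1/2$. Hence $q(0)\ge1/4$.

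For $j\ge1$, the matrix $A_j$ has a unit null vector $z$ which is independent of $w$. Whatever $x$ is returned,

$$z^*r=z^*f=p(0)\,z^*w=z^*w.$$

So $\|r\|^2\ge|z^*w|^2$, and the right side is exponentially distributed with mean $1$. Hence $0\le q(\lambda_j)\le2\varepsilon^2W$.

The polynomial $q/q(0)$ belongs to $P^0_{2(t+m+1)}$ and is bounded by $8\varepsilon^2W$ on $\Lambda$.

Q.E.D.

**Theorem 4.2:** Let $\Sigma$ be a list of $N$ nonzero real numbers, and let $K$ be its set of values. Let $\mathcal A=H(\Sigma)$, or let $\mathcal A=S(\Sigma)$ if every value occurs at least twice. Write $n=n(K,\varepsilon)$ and $C=C(\mathcal A,\varepsilon)$.

1. For every integer $t\ge C$,
$$\rho_{2t+2}(K)\le8(2t+3)\,\varepsilon^2. \tag{4.2}$$
2. If $\varepsilon\le1/(8n)$, and in particular if $\varepsilon\le1/(8N)$, then
$$n/2\le C+1\le n. \tag{4.3}$$
3. For every $\varepsilon\in(0,1)$ we have $n/(6s)\le C+1\le n$, where $s=\lceil\log(8n)/L\rceil$.

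Proof: 1) We may assume $\rho_{2t+2}(K)>0$. Let $\Lambda$ be a reference of degree $2t+2$, which has $2t+3$ points. By Lemma 2.1, $t\ge C(H(\Lambda),\varepsilon)$. Apply Lemma 4.1 with $p=1$.

2) Note that $n\le N$, and that the upper bound is (2.3). If $2C+2<n$, then $2C+3\le n$, and (4.2) gives

$$\varepsilon<\rho_{2C+2}(K)\le8n\varepsilon^2\le\varepsilon,$$

which is impossible.

3) Let $C'=C(\mathcal A,\varepsilon^s)$, and note that $8n\varepsilon^s\le1$. If $2C'+2<n$, then (4.2) at accuracy $\varepsilon^s$ gives $\varepsilon<8n\varepsilon^{2s}\le\varepsilon$, which is again impossible. By Lemma 2.1,

$$n\le2C'+2\le4s(C+1)+2\le6s(C+1).$$

Q.E.D.

The competing algorithm in this theorem knows every eigenvalue. MINRES knows none of them, and in exact arithmetic it reaches accuracy $\varepsilon$ within $n$ steps. Since the theorem holds one spectrum at a time, it also applies to every unitarily invariant class of nonsingular Hermitian matrices. This includes classes which limit the number of negative or outlying eigenvalues.

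### 4.2. Two intervals and the Generalized Chebyshev Iteration

When the spectrum is only known to lie in given intervals, the square in (4.2) compensates for the doubled degree, and the factor two disappears. Let $S_N(E)$ denote the real symmetric matrices of order $N$ with spectrum in $E$.

**Corollary 4.3:** Let $E$ and $g$ be as in (2.1). If $N\ge4L/g+6$, then

$$C(S_N(E),\varepsilon)+1\ \ge\ \frac{L-\frac12\log(16L/g+24)}{g}. \tag{4.4}$$

Proof: Call the complexity $t$. We may assume $t<L/g$, so that $N\ge4t+6$. Take a reference of degree $2t+2$ for $E$. Form a list $\Sigma$ of length $N$ from its points, using each at least twice. Since $S(\Sigma)\subset S_N(E)$, (2.1) and (4.2) give

$$e^{-2(t+1)g}\le8(2t+3)\varepsilon^2\le(16L/g+24)\,e^{-2L}.$$

Take logarithms.

Q.E.D.

Let $E=[a,b]\cup[c,d]$ with $b<0<c$. By [17, Theorem 3.4], the relative residual of the GCI after $n$ steps is at most $2(n+1)^{1/2}\rho_n(E)$. For fixed $E$ and $\varepsilon\to0$, it therefore needs at most $(L+\frac12\log L+O(1))/g$ products. If $N\ge4L/g+6$, no randomized algorithm can save more than $O(\log L)$ of these in the worst case, even with free inner products and unlimited storage.

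### 4.3. Complexity in terms of the condition number

The polynomial $p$ in Lemma 4.1 lets us remove $g$ from the logarithm in (4.4) for the two classical sets. For $\kappa>1$, put

$$E_1=[\kappa^{-1},1],\qquad g_1=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

$$E_2=[-1,-\kappa^{-1}]\cup[\kappa^{-1},1],\qquad g_2=\frac12\log\frac{\kappa+1}{\kappa-1}.$$

**Theorem 4.4:** Let $\nu\in\{1,2\}$, $g=g_\nu$ and $C=C(S_N(E_\nu),\varepsilon)$.

1. If $L\ge1$ and $N\ge4(L+1)/g+8$, then
$$\frac{L-\frac12\log L-4}{g}\le C+1\le\frac{L+\log2}{g}+2. \tag{4.5}$$
2. For all $N\ge1$, $\kappa\ge2$ and $\varepsilon\le1/2$, the number $C+1$ lies between two absolute positive multiples of
$$\min\{N,\sqrt\kappa\,L\}\quad(\nu=1),\qquad\min\{N,\kappa L\}\quad(\nu=2).$$

Proof: The polynomial

$$\varphi(x)=\frac{1+\kappa^{-\nu}-2x^\nu}{1-\kappa^{-\nu}}$$

maps $E_\nu$ onto $[-1,1]$, and $\varphi(0)=\cosh(\nu g)$. Let $T_k$ be the Chebyshev polynomial of degree $k$. Using $T_k(\varphi)/T_k(\varphi(0))$ in (2.3) gives the upper bound in (4.5), for every $N$ and $\varepsilon$.

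For the lower bounds we show that, for $L\ge1$ and any integer $t\ge C$,

$$N\ge4(t+1/g+2)\quad\Longrightarrow\quad(t+1)g\ge L-\tfrac12\log L-4. \tag{4.6}$$

Put

$$m=\lfloor1/(\nu g)\rfloor,\qquad k=2(t+\nu m+1)/\nu,\qquad u=\nu kg.$$

Let $\Lambda$ consist of the $\nu(k+1)$ points of $E_\nu$ at which $\varphi$ takes one of the values $\cos(j\pi/k)$, $0\le j\le k$. We have $2|\Lambda|\le4(t+1/g+2)\le N$, so Lemma 2.1 gives $t\ge C(H(\Lambda),\varepsilon)$. Chebyshev alternation gives

$$\rho_{\nu k}(\Lambda)=1/\cosh u\ge e^{-u}.$$

For $\nu=2$, one first replaces a competing polynomial by its even part, which is a polynomial in $\varphi$ of degree at most $k$.

Now take $Q=1+2(T_1+\dots+T_m)$ and $p=Q(\varphi)/Q(\varphi(0))\in P^0_{\nu m}$. Since $\varphi(0)>1$, we have $Q(\varphi(0))\ge2m+1$. Also $Q(\cos\theta)=\sum_{|l|\le m}e^{il\theta}$ and $m<k$, so discrete orthogonality gives

$$\sum_{j=0}^{2k-1}Q(\cos(j\pi/k))^2=2k(2m+1).$$

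Using $2m+1\ge1/(\nu g)$, we obtain

$$\sum_{\lambda\in\Lambda}p(\lambda)^2\le\frac{2\nu k}{2m+1}\le2\nu u\le4u.$$

Lemma 4.1 now gives $e^{-u}\le32u\,e^{-2L}$. If $u\le2L$ this implies $u\ge2L-\log(64L)$, and if $u>2L$ the same inequality is trivial. Since $(t+1)g=u/2-\nu mg\ge u/2-1$, we have proved (4.6).

1) If $C\ge L/g$ there is nothing more to prove. Otherwise (4.6) applies with $t=C$.

2) For $\kappa\ge2$, the numbers $1/g_1$ and $1/g_2$ are comparable to $\sqrt\kappa$ and $\kappa$ respectively. The upper bound follows from the upper bound in (4.5) and from the fact that $N$ products determine $A$.

For the lower bound, suppose first that $L\ge11$, so that $L-\frac12\log L-4\ge L/2$. We claim that

$$C+2\ge\min\{N/8,\ L/(2g)\}. \tag{4.7}$$

Assume $C+2\le N/8$. The function $1/g_\nu$ is continuous and increasing in $\kappa$, and it tends to $0$ as $\kappa\to1$. We can thus choose $\kappa'\in(1,\kappa]$ whose exponent $g'$ satisfies $1/g'=\min\{1/g,N/8\}$. The class for $\kappa'$ is contained in the class for $\kappa$, and $N\ge4(C+1/g'+2)$. So (4.6) gives $C+1\ge L/(2g')$, which implies (4.7).

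If $\log2\le L<11$, apply (4.7) at accuracy $\varepsilon^{16}$ and use part 3 of Lemma 2.1.

Q.E.D.

This determines the complexity of these linear systems, up to constant factors, in the range of small dimensions left untreated in [9]. For large $L$ it also gives the exact leading constant, using matrices whose order is only about four times the number of products.

## 5. Application to interior eigenvalues

Polynomials on two intervals are also used in [17] to compute an eigenvalue lying in a gap. Theorem 3.4 limits the accuracy of any method for this problem, even if all the other eigenvalues are known.

**Theorem 5.1:** Let $\Lambda$ be a finite nonempty set of nonzero real numbers. Let $\gamma=\min_{\lambda\in\Lambda}|\lambda|$ and $0<\eta\le\gamma/2$. Consider the complex Hermitian matrices with simple eigenvalues whose spectrum is $\Lambda\cup\{0\}$ or $\Lambda\cup\{\eta\}$. Suppose that on each of them an algorithm with $t\ge1$ products finds the additional eigenvalue with error less than $\eta/2$, with probability at least $2/3$. Then

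$$\eta\ge\frac\gamma6\,\rho_{2t-1}(\Lambda). \tag{5.1}$$

Proof: Return $+1$ if the estimate is less than $\eta/2$, and $-1$ otherwise. Apply Theorem 3.4 to the points $\Lambda\cup\{0,\eta\}$. The resulting polynomial satisfies $q(\eta)\ge1/3$, $q(0)\le-1/3$, and $|q|\le1$ at all these points. The polynomial

$$R(x)=\frac{q(x)-q(\eta)}{x-\eta}$$

has degree at most $2t-1$. It satisfies $|R(0)|\ge2/(3\eta)$, and $|R|\le4/\gamma$ on $\Lambda$. Hence $R/R(0)$ is bounded by $6\eta/\gamma$ on $\Lambda$.

Q.E.D.

If $\Lambda$ is a reference of degree $2t-1$ for two intervals, we get $\eta\ge(\gamma/6)e^{-(2t-1)g}$ with matrices of order $2t+1$. The exponent $2tg$ is the one achieved by the Rayleigh quotient of a vector filtered with the minimax or the least squares polynomial.

## 6. Two extensions

### 6.1. Functions of matrices

Let $F$ be a continuous real function on a compact set $K\subset\mathbb R$. Let $e_k(F)$ be its best uniform approximation error on $K$ by polynomials of degree at most $k$. For a unit vector $f$, polynomial approximation computes $F(A)f$ with error at most $e_t(F)$ using $t$ products.

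**Theorem 6.1:** Suppose that an algorithm with $t$ products returns $x$ with $\mathbb E\|x-F(A)f\|\le\delta$, for every unit vector $f$ and every complex Hermitian $A$ of order $2t+1$ with spectrum in $K$. Then

$$\delta\ge e_{2t}(F)/(2t+1).$$

Proof: Put $N=2t+1$ and assume $e_{2t}(F)>0$. By the alternation theorem [4], there are points $\lambda_0,\dots,\lambda_N\in K$ on which the best approximation error is still $e_{2t}(F)$. Draw $f$ uniformly from the unit sphere and return $N\operatorname{Re}f^*x$. On $A_j$, its mean $q(\lambda_j)$ is within $N\delta$ of

$$\operatorname{tr}F(A_j)=\sum_iF(\lambda_i)-F(\lambda_j).$$

So the polynomial $\sum_iF(\lambda_i)-q$, of degree at most $2t$, approximates $F$ within $N\delta$ at these points.

Q.E.D.

### 6.2. Non-Hermitian systems

Let $\mathcal G$ be the class of complex matrices of order $N$ with a prescribed list of positive singular values, and let $K$ be the set of their squares. At each step an algorithm may now multiply by either $A$ or $A^*$.

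**Theorem 6.2:** Let $n=n(K,\varepsilon)$. If $\varepsilon\le1/(8n)$, then $n\le C(\mathcal G,\varepsilon)+1\le2n$.

Proof: If $1-xs(x)$ is the minimax polynomial of degree $n$ on $K$, then $A^*s(AA^*)f$ has the required accuracy and costs at most $2n-1$ products.

For the lower bound we first adapt Theorem 3.4. Take distinct points $\lambda_j\ge0$ and put $A_j=UD_j^{1/2}V$, with $U$ and $V$ independent Haar unitary matrices. A real linear functional of $t$ fixed products with $A$ or $A^*$ has the form $\operatorname{Re}\operatorname{tr}(XA)$, where $\operatorname{rank}X\le t$.

The law of $A_j$ is invariant under multiplication by a scalar of modulus one. So the odd moments of this functional vanish, and its moment of order $2m$ is a fixed multiple of $\mathbb E|\operatorname{tr}XA_j|^{2m}$. Expand by (3.3), use Schur orthogonality in $V$, and then apply (3.5) in $U$. This gives

$$\mathbb E|\operatorname{tr}XA_j|^{2m}=\sum_{|\alpha|=m,\ \ell(\alpha)\le t}d_\alpha^2\,\frac{s_\alpha(X^*X)\,s_\alpha(D_j)}{s_\alpha(I)^2}.$$

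By Lemma 3.1 this is a polynomial of degree at most $t$ in $\lambda_j$. Hence Proposition 3.2 holds with $t$ in place of $2t$ in (3.6).

The proof of Lemma 3.3 is unchanged if $A^*$ replaces $A$ at prescribed steps. If the choice between $A$ and $A^*$ is adaptive, sum over the $2^t$ possible sequences of choices, multiplying $\phi$ by the indicator that the algorithm follows the given sequence. Thus Theorem 3.4 holds in this setting with degree at most $t$.

Now let $t=C(\mathcal G,\varepsilon)$ and suppose that $t+1<n$. As in Lemma 2.1, restrict the solver to the matrices of order $t+2$ whose squared singular values form a reference of degree $t+1$. Apply the test of Lemma 4.1 with $p=1$, taking for $z$ a unit null vector of $A_j^*$. The test uses $t+1$ products, so

$$\varepsilon<\rho_{t+1}(K)\le8(t+2)\varepsilon^2\le8n\varepsilon^2\le\varepsilon,$$

which is impossible.

Q.E.D.

At such accuracies, polynomial iteration on the normal equations is therefore optimal within a factor of about two for every prescribed list of singular values.

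## 7. Conclusion

Every solver which sees a Hermitian matrix only through products gives rise to a residual polynomial, even if it never forms one. The polynomial is its probability of success, viewed as a function of an omitted eigenvalue. For this reason the minimax problem governs randomized algorithms too, and does so at the actual order of the matrix.

The results have the following limits.

- For real symmetric matrices with a prescribed spectrum, Theorem 4.2 requires multiplicities of at least two. Real spectra with simple eigenvalues are not covered. Corollary 4.3 and Theorem 4.4 are unaffected.
- For an arbitrary spectrum and fixed $\varepsilon$, the upper and lower bounds may differ by a factor of order $\log n$. We have removed this factor only for the classes of Section 4.3.
- We do not decide whether the factor two in (4.3) can be reduced.
- The bounds are worst cases over eigenvectors and right-hand sides, and they count all products in exact arithmetic. They do not restrict methods which read the entries of $A$, or the time saved by performing products in parallel.
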